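\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
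\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\vis}{par}

\title{\Large\bf A Hall Condition Determines the Memorization Capacity\\ of Invariant Convolutional Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider deep convolutional networks with threshold activations that are invariant under a finite group $\cG$ of orthogonal transformations. For every such group and every finite data set, we determine up to logarithmic factors how many filters per layer are needed to realize all labelings of the data. The answer is a Hall-type condition: the first layer must separate the orbits, and no subset of the data may contain more samples than there are parameters visible to it. The number of visible parameters is governed by the irreducible representations that have a vector fixed by the stabilizer of a sample. For $N$ well-separated images without periodicity, about $\sqrt{N/|\cG|}$ filters are necessary and sufficient at constant depth, where the previous invariant construction guarantees order $N$. Two data sets with equally many orbits of equal size can require widths that differ by a power of $|\cG|$. We also prove a square-root bound in terms of the invariant covering number of one of two given classes. The proofs rest on a randomized storage scheme that combines hashing with an equivariant Forster transform.
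\end{abstract}

\section{Introduction}

How large does a neural network have to be before it can fit arbitrary labels on a given set of samples? This size locates the \emph{interpolation threshold}, which plays a central role in the theory of over-parameterized learning \citep{belkin}. For fully-connected threshold networks and separated data, a parameter count gives the right answer up to logarithmic factors: about $N$ weights, carried by about $\sqrt N$ neurons, memorize $N$ samples \citep{vershynin,rajput}.

Much less is known about architectures with a built-in symmetry. \citet{dfg26} asked for the memorization capacity of convolutional networks that are invariant under a finite group of order $G$. They gave an instance-specific upper bound, which spends one filter on each component of a covering of the data. For arbitrary labels this amounts to order $N$ filters, each with at least $G$ weights. A parameter count suggests that $\sqrt{N/G}$ filters per layer might be enough. However, the count cannot be right for all data. On a constant image, for example, a filter acts only through the sum of its entries, so nearly all parameters are lost. We are thus led to ask:
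\begin{center}
\emph{Given a data set, how many filters does an invariant network need to memorize it?}
\end{center}
We answer this question up to logarithmic factors. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A formula for images.} For separated images, the required width is determined by the largest ratio between the size of a subset of the data and the number of frequencies available to that subset (Theorem~\ref{thm:images}).
\item \textbf{Every group and every data set.} Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds for any finite group acting on $\R^d$ and any finite data set. It assumes neither separation nor bounded norm nor general position. It shows that parameter counting is correct once it is applied to each subset of the data, with only the parameters that this subset can see.
\item \textbf{A square-root bound for coverings.} If one class is covered by $M$ components that are small compared to their distance from the other class, then roughly $\sqrt M$ filters suffice. If that class also stays away from symmetric points, roughly $\sqrt{M/G}$ suffice (Theorem~\ref{thm:cover}).
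\end{enumerate}
As in \citet{dfg26}, filters have full support and the network ends with global max pooling and one output neuron. Our networks are deeper than their two convolutional layers. We need an absolute constant number of layers for separated data and $\OO(\log 2G)$ layers in general.

\paragraph{Notation.}
Throughout, $\cG$ is a finite subgroup of the orthogonal group of $\R^d$ and $G=|\cG|$. A \emph{data set} $\cX\subset\R^d$ consists of $N$ points in pairwise distinct orbits, and $\cG\cX$ is the union of these orbits. We set
\[
\Lambda=\log_2(2NG),\qquad \dist(x,y)=\min_{Q\in\cG}\|x-Qy\|_2 ,
\]
and extend $\dist$ to sets by taking minima. The unit ball is $\B_2^d$. For $0<\delta\le 2R$, a data set $\cX\subset R\B_2^d$ is \emph{$\delta$-separated} if any two distinct points of $\cG\cX$ have Euclidean distance at least $\delta$. This allows samples to have nontrivial stabilizers. We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\ind{t>0}$ and $\sign(t)=2\sigma(t)-1$. The symbols $\lesssim$ and $\OO$ hide absolute constants, and $C$ is a sufficiently large absolute constant.

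\subsection{Related work}

\paragraph{Fully-connected networks.}
\citet{baum} asked whether depth allows threshold networks to memorize $N$ points with about $\sqrt N$ neurons. \citet{vershynin} proved this for separated data, and \citet{rajput} improved the dependence on the separation to nearly $1/\delta$. From the first paper we borrow the idea of storing almost orthogonal vectors in a randomly signed sum. From the second we borrow the compression of a random tessellation by random parities. \citet{dfg24} bounded the size of an interpolating network by a mutual covering number. Their number of neurons is linear in this quantity, and they asked whether their method can be modified to recover the optimal worst-case performance. With the trivial group, Theorem~\ref{thm:cover} gives a covering bound with this property, at the price of more layers and of factors logarithmic in $N$.

\paragraph{Convolutional networks.}
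Group convolutional networks were introduced by \citet{cohen}. \citet{nguyen} proved memorization by convolutional networks with continuous activations and a layer of at least $N$ neurons, without invariance. The closest work is that of \citet{dfg26}, discussed above, which contains no lower bounds. \citet{farrell} showed that the capacity of an invariant linear readout is determined by the dimension of the fixed subspace, that is, by the trivial representation alone. When the convolutional layers are free to vary, we find that other irreducible representations contribute too. Bounds on the VC dimension of networks with shared weights were given by \citet{shawe} and, for group convolutions with ReLU activations, by \citet{sepliarskaia}. They concern the most favorable data set rather than a given one.

\paragraph{Symmetric inputs.}
It is well known that an equivariant map cannot reduce the stabilizer of its input; see \citet{smidt} and, for a recent study, \citet{lin}. We are not aware of earlier work that quantifies the effect of this constraint on the memorization capacity of deep networks.

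\paragraph{Tools.}
Lemma~\ref{lem:scaling} is an equivariant form of the radial isotropy theorems of \citet{barthe} and \citet{forster}. The storage scheme uses the isolation technique of \citet{valiant} and a variance estimate in the style of \citet{charikar}. The doubling argument in Lemma~\ref{lem:naming} goes back to \citet{erdos}. Appendix~\ref{app:cover} adapts locality-sensitive hashing \citep{indyk} and consistent sampling \citep{broder} to orbits.

\section{Translation-invariant memorization}\label{sec:images}

We describe a channel by a function $f\colon\R^d\to\{0,1\}$. Its feature map on the input $x$ is $(f(Q^\top x))_{Q\in\cG}$. With this convention, group convolutional layers take the following form.

\begin{definition}[invariant convolutional net]
A channel in the first layer is $f(x)=\sigma(\inp{g}{x}+\tau)$. If $f_1,f_2,\dots$ are the channels of one layer, a channel in the next layer is
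\begin{equation}\label{eq:layer}
f(x)=\sigma\Big(\sum_j\sum_{Q\in\cG}u_{j,Q}\,f_j(Qx)+\tau\Big).
\end{equation}
The weights and bias of one channel form a \emph{filter}. A network of \emph{depth} $D$ and \emph{width} $K$ has $D$ layers with at most $K$ filters each. It outputs
\[
F(x)=\sign\Big(\sum_j w_j\max_{Q\in\cG}f_j(Qx)+\tau\Big),
\]
where the $f_j$ are the channels of the last layer. We denote by $\wid_D(\cX)$ the least $K$ such that every labeling $\cX\to\{\pm1\}$ is realized by a network of depth $D$ and width $K$.
\end{definition}

For $D=2$ this is the architecture of \citet{dfg26}. In the rest of this section, $\cG$ is the group of the $HW$ circular translations of images in $\R^{L\times H\times W}$, where $L$ is the number of color channels.

Call a frequency $(\xi,\zeta)\in\mathbb Z_H\times\mathbb Z_W$ \emph{available} to an image if $\xi h/H+\zeta w/W$ is an integer for every translation $(h,w)$ that fixes the image. These are the only frequencies that can occur in any of its feature maps. For a set of images $\cY$, let $b(\cY)$ be the number of frequencies available to at least one of them. Define
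\[
\Delta(\cX)=\max_{\emptyset\ne\cY\subset\cX}\frac{|\cY|}{b(\cY)} .
\]

\begin{theorem}[width of translation-invariant net]\label{thm:images}
Let $\cX\subset R\B_2^{L\times H\times W}$ be a $\delta$-separated data set and let $D\ge C$. Then
\[
\frac{1}{\sqrt{6L\Lambda}}\sqrt{\frac{\Delta(\cX)}{D}}
\;\le\;\wid_D(\cX)\;\lesssim\;
\Lambda^2\Big(\sqrt{\frac{\Delta(\cX)}{D}}+\frac R\delta\Big)+\Lambda^4 .
\]
\end{theorem}

The term $R/\delta$ cannot be dropped. Constant grayscale images lie on a line, which each filter of the first layer cuts at most once.

If no image is periodic, then $\Delta(\cX)=N/(HW)$. Once the first term dominates, and for bounded $L$, the capacity is then the number of parameters $DK^2HW$ up to logarithmic factors. Table~\ref{tab:ex} shows what can happen otherwise. Let $H=W=p$ be prime, and call a non-constant image \emph{striped} if it is constant along all lines in one of the $p+1$ directions of $\mathbb Z_p^2$. A set of striped images with $t$ different directions has $b=1+t(p-1)$.

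\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
$N$ images of size $p\times p$ & orbit size & $\Delta(\cX)$\\
\midrule
no periodicity & $p^2$ & $N/p^2$\\
striped, evenly spread over all directions & $p$ & $N/p^2$\\
striped, all in one direction & $p$ & $N/p$\\
constant & $1$ & $N$\\
\bottomrule
\end{tabular}
\caption{\textbf{The effect of symmetric samples.} The required width scales as $\sqrt{\Delta(\cX)}$.}
\label{tab:ex}
\end{table}

The second and third rows have the same number of samples and the same orbit sizes, yet their widths differ by a factor of about $\sqrt p$. Stripes in different directions use different Fourier coefficients of the filters, whereas parallel stripes compete for the same ones. The maximum over subsets also matters. If a fraction $p^{-1/2}$ of the samples have parallel stripes, then $\Delta(\cX)\ge N/p^{3/2}$, whatever the other samples are.

\section{Generalized theory}\label{sec:general}

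Now let $\cG$ be arbitrary. For $y,y'$ in the same orbit, let $e_{y,y'}\in\R^{\cG}$ be the indicator vector of $\{Q\in\cG:Qy=y'\}$. For a finite set $\cY\subset\R^d$, define
\[
a(\cY)=\dim\spn(\cG\cY),\qquad
b(\cY)=\dim\spn\{e_{y,y'}: y,y'\in\cG x,\ x\in\cY\}.
\]
The second span is the two-sided ideal of the group algebra generated by the indicators of the stabilizers. In an irreducible representation, such an indicator acts as a positive multiple of the projection onto the vectors fixed by the stabilizer. Decomposing the complex group algebra into matrix blocks therefore gives
\begin{equation}\label{eq:plancherel}
b(\cY)=\sum_\rho(\dim\rho)^2 ,
\end{equation}
where $\rho$ runs over the complex irreducible representations in which the stabilizer of some $x\in\cY$ fixes a nonzero vector. In other words, $b(\cY)/G$ is the Plancherel measure of this set of representations. For translations we recover the definition in Section~\ref{sec:images}.

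The number of \emph{parameters visible to $\cY$} at depth $D$ and width $K$ is
\[
\vis_K(\cY)=K\,a(\cY)+DK^2\,b(\cY).
\]

A threshold layer can make a sample look more symmetric than it is, and we have to account for this. For a first layer $\Phi$, let $\Phi(x)$ denote the collection of its feature maps, and put
\[
\cS_\Phi(x)=\{Q\in\cG:\Phi(Qx)=\Phi(x)\},\qquad
x^\Phi=\frac1{|\cS_\Phi(x)|}\sum_{Q\in\cS_\Phi(x)}Qx .
\]
By equivariance, $\cS_\Phi(x)$ is a subgroup. We write $\cY^\Phi=\{x^\Phi:x\in\cY\}$. We say that $\Phi$ \emph{separates} $\cX$ if $\Phi(x)\neq\Phi(Qx')$ for all distinct $x,x'\in\cX$ and all $Q\in\cG$.

\begin{definition}[Hall number]
The \emph{Hall number} $\kappa_D(\cX)$ is the least $K\geq 1$ for which there is a first layer $\Phi$ with at most $K$ filters that separates $\cX$ and satisfies
\begin{equation}\label{eq:hall}
|\cY|\le \vis_K(\cY^\Phi)\qquad\text{for all }\cY\subset\cX .
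\end{equation}
We also define the explicit quantity
\[
h_D(\cX)=\max_{\emptyset\neq\cY\subset\cX}\min\bigg\{\frac{|\cY|}{a(\cY)},\sqrt{\frac{|\cY|}{D\,b(\cY)}}\bigg\},
\]
with the convention $1/0=\infty$.
\end{definition}

The Hall number involves only one hyperplane arrangement and two rank functions. Labels and the weights of deeper layers do not appear in it.

\begin{theorem}[width of $\cG$-invariant net]\label{thm:main}
Let $\cX\subset\R^d$ be any data set.
\begin{enumerate}
\item[(a)] If $D\ge C\log_2(2G)$, then
\[
\Lambda^{-3}\,\kappa_D(\cX)\;\lesssim\;\wid_D(\cX)\;\lesssim\;\Lambda^5\,\kappa_D(\cX).
\]
\item[(b)] If $\cX\subset R\B_2^d$ is $\delta$-separated and $D\ge C$, then
\[
\frac{h_D(\cX)}{6\Lambda}\;\le\;\wid_D(\cX)\;\lesssim\;\Lambda^2\Big(h_D(\cX)+\frac R\delta\Big)+\Lambda^4 .
\]
\end{enumerate}
Both lower bounds hold for every depth and every data set.
\end{theorem}

\begin{proof}[Proof sketch]
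The network hashes each orbit to two of its points, a reader $y$ and a pointer $y'$. Convolving the indicator of the pointer with a filter $u$ and evaluating at the reader gives $\inp{u}{e_{y,y'}}$. Thus each orbit gets access to one linear functional of the filter. For symmetric samples these functionals can be strongly correlated. The Hall condition allows an equivariant change of basis that makes them almost orthogonal on average. Labels can then be stored in a signed sum and recovered by repeated voting.

Conversely, a subset that violates \eqref{eq:hall} by a logarithmic factor has a labeling that no network can even approximate on its symmetrized samples. A network that fits this labeling on the original samples must therefore break the symmetry of many of them. We add its first layer to $\Phi$ and repeat. A subgroup can shrink only $\log_2G$ times, so this process stops quickly. The full proof is in Appendix~\ref{app:main}.
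\end{proof}

When the labels are fixed and have geometric structure, the number of samples can be replaced by a covering number.

\begin{theorem}[square-root bound for coverings]\label{thm:cover}
Let $\cX\subset R\B_2^d$ be a data set with nonempty classes $\cX^+,\cX^-$ and $\dist(\cX^+,\cX^-)\ge\delta>0$. Let $0\le\theta\le1/16$, and let $c_1,\dots,c_M\in\cX^+$ be such that every $x\in\cX^+$ satisfies
\begin{equation}\label{eq:cover}
\dist(x,c_k)\le\theta\,\dist(c_k,\cX^-)
\end{equation}
for some $k$. Put $\gamma=G$ if no point within distance $\delta$ of $\cX^+$ has a nontrivial stabilizer, and $\gamma=1$ otherwise. If $D\ge C\log_2(2G)$, there is a network of depth $D$ and width
\[
\widetilde\OO\bigg((MG)^{48\theta}\Big(\sqrt{\frac{M}{D\gamma}}+\frac R\delta\Big)\bigg)
\]
that outputs $+1$ on $\cX^+$ and $-1$ on $\cX^-$. Here $\widetilde\OO$ hides a fixed power of $\log_2(4NGR/\delta)$.
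\end{theorem}

By the triangle inequality, a mutual covering as in \citet{dfg26} satisfies \eqref{eq:cover}, with $\theta$ proportional to the small absolute constant in their condition on the radii. Their bound for the second layer is $M$ filters, and it is free of factors $\log N$. Our factor $(MG)^{48\theta}$ is bounded when $\theta\lesssim1/\log(2MG)$. The square root cannot be improved in general. Indeed, by Lemma~\ref{lem:count}, realizing all labelings of $M$ centers requires $M\le3\log_2(2MG)\,(Kd+DK^2G)$.

\section{Conclusion}

Up to logarithmic factors, a deep invariant convolutional threshold network can memorize a data set exactly when some first layer separates the orbits and leaves no subset with fewer visible parameters than samples. This holds for every finite group. For separated data it gives an explicit formula for the width, in which symmetric samples enter through the Plancherel measure \eqref{eq:plancherel}. We have not optimized constants or logarithms, and the construction is not intended as a practical training method. We leave open whether the same characterization holds with two convolutional layers, and whether the factor $(MG)^{48\theta}$ in Theorem~\ref{thm:cover} can be removed.

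\appendix

\section{Proof of the main result}\label{app:main}

We first collect some building blocks. We then prove the key storage result, Lemma~\ref{lem:storage}, and finally Theorems~\ref{thm:main} and~\ref{thm:images}.

\subsection{Notation and building blocks}

Let $\cZ\subset\R^d$ be a union of at most $N$ orbits. Only the values of channels on $\cZ$ will matter.

\paragraph{Gates.}
By \eqref{eq:layer}, one filter can compute the conjunction or disjunction of any channels of the previous layer and their negations. It can compare two numbers given in binary. It can also copy a channel $f$, shift it to $f(Q\,\cdot)$, or \emph{pool} it to $\max_Qf(Q\,\cdot)$. Networks can thus be padded to any larger depth, and running them side by side adds their widths. If $s$ is the sum of $m$ channels, its parity is $\sum_{i\in[m]}(-1)^{i+1}\ind{s\ge i}$. Parity therefore takes two layers of width $m$.

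\paragraph{Hashing.}
A \emph{hash} is a uniformly random affine map $\mathbb F_2^m\to\mathbb F_2^n$. Its values at two distinct arguments are independent and uniform. Each realization takes two layers of width $mn$. A tuple of $m$ channels has at most $NG$ values on $\cZ$. For $n=\lceil2\Lambda\rceil$, a union bound shows that some realization is injective on these values. We call applying this realization \emph{compressing} the tuple. It takes width $\OO(\Lambda m)$.

\paragraph{Random hyperplanes.}
Let $f(x)=\sigma(\inp gx+\tau)$, where $g$ is standard Gaussian and $\tau$ is independent and uniform on $[-3R,3R]$. For $z,z'\in R\B_2^d$ we have the standard estimate (compare \citealp{dm21})
\begin{equation}\label{eq:hyper}
\frac{\|z-z'\|_2}{9R}\le\Pr\big(f(z)\ne f(z')\big)\le\frac{\|z-z'\|_2}{6R}.
\end{equation}
Indeed, given $g$, the probability is at most $|\inp g{z-z'}|/(6R)$. Equality holds unless $|\inp gz|$ or $|\inp g{z'}|$ exceeds $3R$, which has probability at most $0.006$. The lower bound follows from the Cauchy--Schwarz inequality and $\sqrt{2/\pi}-\sqrt{0.006}>2/3$. If $\cZ\subset R\B_2^d$, then by \eqref{eq:hyper} and a union bound there are $\OO(\Lambda R/\delta)$ first-layer channels whose values distinguish all pairs in $\cZ$ at Euclidean distance at least $\delta$.

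\paragraph{Names.}
A \emph{naming} is a tuple $\nu$ of $\lceil2\Lambda\rceil$ channels such that, on $\cZ$, the equality $\nu(z)=\nu(z')$ implies $\nu(Qz)=\nu(Qz')$ for all $Q$. The group then acts on the set of names $\nu(\cZ)$ by $Q\nu(z)=\nu(Qz)$. The vectors $e_{y,y'}$ and the rank $b$ make sense for any action. In particular, $b(\cI)$ is defined for a set $\cI$ of orbits of names.

\begin{lemma}\label{lem:naming}
Let $\psi$ be a tuple of $m$ channels. By appending $\OO(\log 2G)$ layers of width $\OO(\Lambda m+\Lambda^2)$, one can compute a naming $\nu$ such that, for $z,z'\in\cZ$,
\[
\nu(z)=\nu(z')\iff\psi(Qz)=\psi(Qz')\text{ for all }Q\in\cG .
\]
One can also compute the channel $\mu(z)=\ind{\nu(z)=\min_Q\nu(Qz)}$, where names are read as binary numbers.
\end{lemma}

\begin{proof}
Suppose that $\cA\subset\cG$ misses a fraction $q$ of the group. For uniform $U\in\cG$, the set $\cA\cup\cA U$ misses an expected fraction $q^2$. Starting from $\cA_0=\{I\}$, we can therefore choose $\cA_{t+1}=\cA_t\cup\cA_tU_t$ so that $\cA_t$ misses a fraction at most $(1-1/G)^{2^t}$. For $t=2\lceil\log_2G\rceil$ this is less than $1/G$, so $\cA_t=\cG$.

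Let $\nu_0$ be a compression of $\psi$, and let $\nu_{t+1}$ be a compression of $(\nu_t,\nu_t(U_t\,\cdot))$. By induction, $\nu_t(z)=\nu_t(z')$ holds if and only if $\psi(Qz)=\psi(Qz')$ for all $Q\in\cA_t$. The last of these tuples is $\nu$. The minimum is computed by the same recursion, starting from $\nu$ and keeping the smaller of the two numbers in each step.
\end{proof}

\subsection{Storage algorithm}

The next lemma turns a Hall condition into a bound on second moments. The orbits in it need not be distinct.

\begin{lemma}\label{lem:scaling}
Let a finite group $\Gamma$ act orthogonally on a Euclidean space $V$. Let $v_1,\dots,v_n\in V$ satisfy
\[
|\cI|\le\Delta\dim\spn\bigcup_{i\in\cI}\Gamma v_i\qquad\text{for all }\cI\subset[n].
\]
Then there is a symmetric positive definite $T$ such that, with $\hat v=Tv/\|Tv\|_2$,
\[
\Sigma:=\sum_{i\in[n]}\frac1{|\Gamma v_i|}\sum_{v\in\Gamma v_i}\hat v\hat v^\top\preceq2\Delta I .
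\]
\end{lemma}

\begin{proof}
The $v_i$ are nonzero, so we may normalize them. Consider
\[
J(A)=\sum_{i\in[n]}\log\inp{Av_i}{v_i}-2\Delta\log\det A
\]
on the set of symmetric $A$ with $0\prec A\preceq I$ that commute with $\Gamma$. For such $A$, the value $\inp{Av}v$ is constant on each orbit.

We first show that $J$ attains its minimum. For every $\cI\subset[n]$, fix a basis of $V_\cI=\spn\bigcup_{i\in\cI}\Gamma v_i$ that consists of vectors from these orbits. For $t\geq0$ let $\cI_t=\{i:\inp{Av_i}{v_i}<e^{-t}\}$. Expanding in the fixed basis gives $\inp{Au}u\le ce^{-t}\|u\|_2^2$ for $u\in V_{\cI_t}$, where $c\ge1$ does not depend on $A$ or $t$. By the min-max principle, at least $|\cI_t|/\Delta$ eigenvalues of $A$ are at most $ce^{-t}$. Integrating over $t\ge0$ yields
\[
-\sum_i\log\inp{Av_i}{v_i}\le\Delta\big(\dim V\cdot\log c-\log\det A\big).
\]
Hence $J(A)\to\infty$ as $\det A\to0$, and a minimizer $A$ exists by compactness.

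Put $T=A^{1/2}$. Then $T$ and $\Sigma$ commute with $\Gamma$, and so does the projection $\Pi$ onto the top eigenspace of $\Sigma$. The matrices $T(I-s\Pi)T$ are thus admissible for $0\le s<1$. The derivative of $J$ along this path at $s=0$ is nonnegative, that is,
\[
0\le-\sum_i\|\Pi\hat v_i\|_2^2+2\Delta\tr\Pi=-\tr(\Pi\Sigma)+2\Delta\tr\Pi=(2\Delta-\|\Sigma\|)\tr\Pi. \qedhere
\]
\end{proof}

The following lemma is the core of all our upper bounds. Its hypotheses concern only the orbits that are to be accepted.

\begin{lemma}\label{lem:storage}
Let $\nu$ be a naming, let $\cP$ be a set of orbits in $\nu(\cZ)$, and let $\Delta>0$. In each of the following cases one can compute a channel whose value at $z\in\cZ$ is $\ind{\cG\nu(z)\in\cP}$.
\begin{enumerate}
\item[(i)] Suppose that $|\cI|\le\Delta\,b(\cI)$ for all $\cI\subset\cP$. Then, for any integer $D'\ge1$, it suffices to append $D'+\OO(1)$ layers of width $\OO(\Lambda^2\sqrt{\Delta/D'}+\Lambda^4)$.
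\item[(ii)] Suppose that $\nu$ is injective on $\cZ$, so that names can be identified with points, and that $|\cI|\le\Delta\,a(\cI)$ for all $\cI\subset\cP$. Then it suffices to add $\OO(\Lambda^2(\Delta+1))$ filters to each existing layer and to append $\OO(1)$ layers of width $\OO(\Lambda^2\Delta+\Lambda^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\cP|\le N$, we may assume $1\le\Delta\le N$. Split $\cP$ into the $\OO(\Lambda)$ classes
\[
\cP_\ell=\{P\in\cP:2^{\ell-2}<|P|\le2^{\ell-1}\},\qquad 1\le\ell\le\lceil\log_2G\rceil+1 .
\]
We recognize each class separately and take the disjunction. Fix $\ell$.

For names $y,y'$ in the same orbit, put $v(y,y')=e_{y,y'}$ in case (i) and $v(y,y')=y$ in case (ii). Let $\Gamma=\cG\times\cG$ act on $\R^\cG$ by two-sided translation in case (i), and let $\Gamma=\cG$ act on $\R^d$ in case (ii). If $y,y'$ are independent and uniform in one orbit, then $v(y,y')$ is uniform in one $\Gamma$-orbit. Lemma~\ref{lem:scaling} thus provides $T$ such that, for every unit vector $w$,
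\begin{equation}\label{eq:iso}
\sum_{P\in\cP_\ell}\frac1{|P|^2}\sum_{y,y'\in P}\inp{\hat v(y,y')}{w}^2\le2\Delta .
\end{equation}
In case (i), let $n_2$ be the least power of two that is at least $\max\{1,\sqrt{\Delta/D'}\}$. In case (ii), let $n_2=1$. Let $n_1$ be the least power of two with $n_1n_2\ge10^9\Delta$. Algorithm~\ref{alg:trial} describes one random trial.

\begin{algorithm}[ht]
\caption{one storage trial}\label{alg:trial}
\begin{algorithmic}[1]
\State Draw independent hashes $\alpha,\alpha',\iota,\iota',\varepsilon$ on the names, with values in $\{0,1\}^\ell$, $\{0,1\}^\ell$, $[n_1]$, $[n_2]$ and $\{\pm1\}$, respectively.
\State Call a name $y$ a \emph{reader} if $\alpha(y)=0$ and a \emph{pointer} if $\alpha'(y)=0$. Call an orbit $O$ \emph{active} if it has exactly one reader $y_O$ and exactly one pointer $y'_O$.
\State For active $O$, set $c_O=(\iota(y_O),\iota'(y_O'))$, $\varepsilon_O=\varepsilon(y_O)$ and $v_O=v(y_O,y_O')$.
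\State For each $c\in[n_1]\times[n_2]$, draw an independent standard Gaussian vector $g_c$ and set
\[
u_c=T\Big(g_c+\sum_{P\in\cP_\ell\text{ active},\ c_P=c}\varepsilon_P\hat v_P\Big).
\]
\State The \emph{vote} of $O$ is $\varepsilon_O\sign\inp{u_{c_O}}{v_O}$ if $O$ is active, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Expected votes.}
We claim that the expected vote is at least $0.02$ for $O\in\cP_\ell$ and at most $0.01$ for every other orbit $O$.

The vector $v_O$ can vanish only for $O=\{0\}$ in case (ii). This orbit is not in $\cP$, by the hypothesis, and its vote has mean zero. Consider any other orbit. The function $\phi(t)=\E\sign(t+g)$, with $g\sim\mathcal N(0,1)$, is odd and $1$-Lipschitz, and $\phi(1)>0.68$. If $O$ is active, the expectation of its vote given the hashes is $\phi(\ind{O\in\cP_\ell}+\xi_O)$, where
\[
\xi_O=\varepsilon_O\sum_{P\in\cP_\ell\setminus\{O\}}\ind{P\text{ active},\,c_P=c_O}\,\varepsilon_P\inp{\hat v_P}{\hat v_O}.
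\]
Set $\xi_O=0$ if $O$ is not active, and put $\lambda_O=2^{-\ell}|O|$.

Distinct orbits have distinct readers. Hence the cross terms in $\xi_O^2$ vanish when we average over $\varepsilon$. Fix $P\ne O$, together with $y,y'\in O$ and $z,z'\in P$. Consider the event that $y,z$ are readers, $y',z'$ are pointers, $\iota(y)=\iota(z)$ and $\iota'(y')=\iota'(z')$. Each hash is evaluated at two distinct names, so this event has probability $2^{-4\ell}/(n_1n_2)$. Using $2^{-\ell}|P|\le1/2$ and \eqref{eq:iso}, we obtain
\[
\E\xi_O^2\le\frac{2^{-4\ell}}{n_1n_2}\sum_{y,y'\in O}\sum_{P\in\cP_\ell}\sum_{z,z'\in P}\inp{\hat v(z,z')}{\hat v(y,y')}^2
\le\frac{\lambda_O^2\Delta}{2n_1n_2}\le10^{-9}\lambda_O^2 .
\]
In particular, $\E|\xi_O|\le4\cdot10^{-5}\lambda_O$.

If $O\in\cP_\ell$, then $1/4<\lambda_O\le1/2$. By pairwise independence, $O$ has exactly one reader with probability at least $\lambda_O-\lambda_O^2\ge3/16$. The same holds independently for pointers. The expected vote is therefore at least $0.68\,(3/16)^2-2\cdot10^{-5}>0.02$.

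If $O\notin\cP_\ell$ and $\lambda_O\le200$, the expected vote is at most $\E|\xi_O|\le0.008$. If $\lambda_O>200$, the number of readers has mean $\lambda_O$ and variance at most $\lambda_O$. By Chebyshev's inequality, $O$ is then active with probability at most $\lambda_O/(\lambda_O-1)^2<0.01$. This proves the claim.

Run $\OO(\Lambda)$ independent trials. By Hoeffding's inequality and a union bound over at most $N$ orbits, there is an outcome in which the average vote exceeds $0.015$ exactly for the orbits in $\cP_\ell$. We fix this outcome.

\paragraph{Implementation.}
Consider one trial. We call $z\in\cZ$ a reader or a pointer if $\nu(z)$ is one. The hashes have $\OO(\Lambda)$ output bits, so they take width $\OO(\Lambda^2)$. The orbit of $\nu(z)$ has exactly one reader if and only if some $Qz$ is a reader and no bit of $\nu$ takes both values among the readers $Qz$. This can be tested by pooling $\OO(\Lambda)$ conjunctions. The same holds for pointers, so we obtain a channel that indicates activity.

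In case (i), define for $j\in[n_2]$ and $i\in[n_1]$ the channels
\[
p_j(z)=\ind{z\text{ is a pointer},\ \iota'(\nu(z))=j},\qquad
q_i(z)=\sigma\Big(\sum_{j\in[n_2]}\sum_{Q\in\cG}[u_{(i,j)}]_Q\,p_j(Qz)\Big).
\]
If $O$ is active and $\nu(z)=y_O$, then $p_j(Qz)=\ind{j=\iota'(y_O')}\,\ind{Qy_O=y'_O}$. In case (ii), let $q_i(z)=\sigma(\inp{u_{(i,1)}}z)$. These channels are computed in the first layer and copied forward. In both cases, if $O$ is active and $\nu(z)=y_O$,
\[
r(z):=\bigvee_{i\in[n_1]}\big(q_i(z)\wedge\ind{\iota(\nu(z))=i}\big)=\sigma(\inp{u_{c_O}}{v_O}).
\]
We compare $2r(z)-1$ with $\varepsilon(\nu(z))$ at the readers, pool, and take the conjunction with the activity channel. This gives two channels that indicate the votes $+1$ and $-1$. One further filter thresholds the average vote.

\paragraph{Size.}
In case (ii), a trial takes $n_1\lesssim\Delta$ filters in each existing layer and $\OO(1)$ new layers of width $\OO(n_1+\Lambda^2)$. In case (i), we distribute the $q_i$ evenly over $D'$ consecutive layers. Through these layers we carry the $p_j$, the hash bits, the activity channel and the partial disjunction. The width of a trial is then $\OO(n_1/D'+n_2+\Lambda^2)=\OO(\sqrt{\Delta/D'}+\Lambda^2)$. There are $\OO(\Lambda^2)$ trials over all classes, which gives the stated bounds.
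\end{proof}

We now combine the two cases. We use the theorem of \citet{rado}: finite subsets $\cA_1,\dots,\cA_n$ of a vector space have linearly independent representatives if $\dim\spn\bigcup_{i\in\cI}\cA_i\ge|\cI|$ for all $\cI\subset[n]$.

\begin{lemma}\label{lem:faithful}
Let $K\geq1$ be an integer and let $\cX$ be a data set with $|\cY|\le\vis_K(\cY)$ for all $\cY\subset\cX$. Let $\Phi$ be a first layer with channels $f_1,\dots,f_m$ that is injective on $\cG\cX$. Assume that $D\ge C\log_2(2G)$, or that $D\ge C$ and $z\mapsto(f_1(z),\dots,f_m(z))$ is itself injective on $\cG\cX$.

Then for every $\cX^+\subset\cX$ there is a network of depth $D$ and width $\OO(\Lambda m+\Lambda^2K+\Lambda^4)$ whose last layer contains a channel that equals the indicator of $\cG\cX^+$ on $\cG\cX$. Its first layer consists of $\Phi$ and $\OO(\Lambda^2K)$ further filters.
\end{lemma}

\begin{proof}
Consider the direct sum of $K$ copies of $\R^d$ and $DK^2$ copies of $\R^\cG$. For $x\in\cX^+$, let $\cA_x$ consist of all $y\in\cG x$, placed in any copy of $\R^d$, and all $e_{y,y'}$ with $y,y'\in\cG x$, placed in any copy of $\R^\cG$. Then $\dim\spn\bigcup_{x\in\cY}\cA_x=\vis_K(\cY)$, so there are linearly independent representatives. Let $\cX_1$ be the set of samples whose representative lies in a copy of $\R^d$, and let $\cX_2=\cX^+\setminus\cX_1$. By linear independence,
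\[
|\cY|\le K\,a(\cY)\ \text{ for }\cY\subset\cX_1,\qquad |\cY|\le DK^2\,b(\cY)\ \text{ for }\cY\subset\cX_2 .
\]
Lemma~\ref{lem:naming} gives an injective naming on $\cZ=\cG\cX$. Under the second assumption, a single compression does so. Apply Lemma~\ref{lem:storage}(ii) to the orbits of $\cX_1$ with $\Delta=K$. Apply Lemma~\ref{lem:storage}(i) to the orbits of $\cX_2$ with $\Delta=DK^2$ and $D'=\lceil D/2\rceil$. The disjunction of the two resulting channels is the required channel.
\end{proof}

\subsection{Counting and symmetrization}

The next lemma is the counting argument of \citet{baumhaussler}, restricted to the visible parameters.

\begin{lemma}\label{lem:count}
On a nonempty set $\cY$ of at most $N$ points, the networks of depth $D$ and width $K$ realize at most $2^{3\Lambda\vis_K(\cY)}$ labelings.
\end{lemma}

\begin{proof}
Write $a=a(\cY)$ and $b=b(\cY)\ge1$. By the Sauer--Shelah lemma, affine threshold functions realize at most $(NG+1)^{q+1}\le2^{\Lambda(q+1)}$ patterns on at most $NG$ points of a $q$-dimensional space.

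We count the restrictions of the channels to $\cG\cY$, layer by layer. For the first layer we may take $q=a$. Now fix the restrictions of the channels $f_j$ of one layer. For $y\in\cG\cY$,
\[
(f_j(Qy))_{Q\in\cG}=\sum_{y'\in\cG y}f_j(y')\,e_{y,y'} .
\]
So for each channel of the next layer we may take $q=Kb$. For the output neuron we may take $q=K$. The sum of $q+1$ over all of them is at most
\[
K(a+1)+(D-1)K(Kb+1)+K+1\le3\vis_K(\cY).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sym}
Let $\Phi$ be a first layer, and let $\Phi'$ be a first layer that contains all filters of $\Phi$.
\begin{enumerate}
\item[(i)] We have $\Phi(x^\Phi)=\Phi(x)$. If $\Phi$ separates $\cX$, then $\cX^\Phi$ is a data set of $N$ points and $\Phi$ is injective on $\cG\cX^\Phi$.
\item[(ii)] We have $\cS_{\Phi'}(x)\subset\cS_\Phi(x)$ and $\vis_K(\cY^{\Phi'})\ge\vis_K(\cY^\Phi)$.
\item[(iii)] If $\cS_{\Phi'}(x)=\cS_\Phi(x)$, then any network whose first-layer filters belong to $\Phi'$ has the same feature maps and the same output at $x$ and at $x^\Phi$.
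\end{enumerate}
\end{lemma}

\begin{proof}
(i) The fibers of $\Phi$ are intersections of half-spaces, hence convex. The point $x^\Phi$ is an average of points in the fiber of $x$. This gives the first claim, and by equivariance $\Phi(Qx^\Phi)=\Phi(Qx)$ for all $Q$. Suppose that $\Phi(Qx_1^\Phi)=\Phi(Ux_2^\Phi)$ with $x_1,x_2\in\cX$. Separation gives $x_1=x_2$. Then $Q^\top U$ belongs to $\cS_\Phi(x_1)$, which fixes $x_1^\Phi$. Hence $Qx_1^\Phi=Ux_2^\Phi$.

(ii) The inclusion is clear. It implies that $x^\Phi$ is the average of $Qx^{\Phi'}$ over $Q\in\cS_\Phi(x)$, so $a(\cY^\Phi)\le a(\cY^{\Phi'})$. By (i), the stabilizer of $x^\Phi$ is exactly $\cS_\Phi(x)$, and likewise for $\Phi'$. Every two-sided translate of $\cS_\Phi(x)$ is a disjoint union of two-sided translates of $\cS_{\Phi'}(x)$. Hence $b(\cY^\Phi)\le b(\cY^{\Phi'})$.

(iii) In this case $x^\Phi=x^{\Phi'}$, so $\Phi'(x^\Phi)=\Phi'(x)$ by (i).
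\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use twice that a chain of subgroups of $\cG$ has at most $\log_2G$ strict inclusions.

\paragraph{Upper bound in (a).}
Let $K=\kappa_D(\cX)$, let $\Phi_0$ be a first layer that attains it, and fix a labeling. We construct first layers $\Phi_0\subset\Phi_1\subset\cdots$ as follows. By Lemma~\ref{lem:sym}(i) and (ii), Lemma~\ref{lem:faithful} applies to the data set $\cX^{\Phi_t}$ and the layer $\Phi_t$. It gives a network with a last-layer channel whose pooled value $F_t$ satisfies
\[
F_t(x^{\Phi_t})=\ind{x\text{ has label }+1}\qquad\text{for all }x\in\cX .
\]
Let $\Phi_{t+1}$ be the first layer of this network. We perform $2\lfloor\log_2G\rfloor+1$ rounds.

For a given $x$, the group $\cS_{\Phi_t}(x)$ shrinks in at most $\lfloor\log_2G\rfloor$ rounds. In all other rounds, $F_t(x)=F_t(x^{\Phi_t})$ by Lemma~\ref{lem:sym}(iii). We run the networks side by side and let the output neuron take the majority of the $F_t$. This realizes the labeling on $\cX$. Each $\Phi_t$ has $\OO(\Lambda^3K)$ filters, so each network has width $\OO(\Lambda^4K)$. The total width is $\OO(\Lambda^5K)$.

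\paragraph{Lower bound in (a).}
Suppose that networks of depth $D$ and width $K$ realize all labelings of $\cX$. Assign to the samples distinct binary strings of length $\lceil\Lambda\rceil$, and realize each digit by a network. The union $\Phi_0$ of the first layers of these networks separates $\cX$. Set $\cX_0=\cX$.

In round $t$, call $\cY\subset\cX_t$ \emph{overloaded} if
\[
|\cY|\ge18\Lambda\vis_K(\cY^{\Phi_t}).
\]
The empty set is overloaded. Let $\cX_{t+1}$ be an inclusion-maximal overloaded subset of $\cX_t$. Since $a$ and $b$ are subadditive, a disjoint union of overloaded sets is overloaded. Therefore
\begin{equation}\label{eq:peeled}
|\cY|\le18\Lambda\vis_K(\cY^{\Phi_t})\qquad\text{for all }\cY\subset\cX_t\setminus\cX_{t+1}.
\end{equation}
If $\cX_{t+1}$ is empty, we stop.

Otherwise let $n=|\cX_{t+1}|$. By Lemma~\ref{lem:count}, networks of depth $D$ and width $K$ realize at most $2^{n/6}$ labelings of the $n$ points of $\cX_{t+1}^{\Phi_t}$. A Hamming ball of radius $n/4$ contains at most $2^{0.82n}$ labelings, and $1/6+0.82<1$. So some labeling of $\cX_{t+1}^{\Phi_t}$ differs from every realizable one at more than $n/4$ points. Give each $x\in\cX_{t+1}$ the label of $x^{\Phi_t}$. By assumption, a network $F$ realizes these labels on $\cX_{t+1}$. Hence $F(x)\ne F(x^{\Phi_t})$ for more than $n/4$ samples. Let $\Phi_{t+1}$ be the union of $\Phi_t$ and the first layer of $F$. By Lemma~\ref{lem:sym}(iii), each of these samples satisfies $\cS_{\Phi_{t+1}}(x)\ne\cS_{\Phi_t}(x)$.

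Suppose that $|\cX_{t+s}|>|\cX_t|/2$ for some $s\geq1$. Then rounds $t,\dots,t+s-1$ produce more than $s|\cX_t|/8$ strict inclusions among the groups of the samples in $\cX_t$. There can be at most $|\cX_t|\log_2G$ of these, so $s<8\log_2G$. Thus $|\cX_t|$ halves at least every $\lceil8\Lambda\rceil$ rounds, and the process stops after $t^*=\OO(\Lambda^2)$ rounds.

The final layer $\Phi$ separates $\cX$ and has $\OO(\Lambda^2K)$ filters. Split any $\cY\subset\cX$ according to the sets $\cX_t\setminus\cX_{t+1}$. By \eqref{eq:peeled} and Lemma~\ref{lem:sym}(ii),
\[
|\cY|\le18\Lambda t^*\vis_K(\cY^\Phi)\le\vis_{K'}(\cY^\Phi),\qquad K'=\lceil18\Lambda t^*\rceil K .
\]
It follows that $\kappa_D(\cX)\lesssim\Lambda^3K$.

\paragraph{Part (b).}
If width $K$ suffices for all labelings, Lemma~\ref{lem:count} gives, for every nonempty $\cY\subset\cX$,
\begin{equation}\label{eq:necessary}
|\cY|\le3\Lambda\vis_K(\cY)\le6\Lambda\max\{K\,a(\cY),DK^2\,b(\cY)\}.
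\end{equation}
Hence $h_D(\cX)\le6\Lambda K$. Conversely, $K=\lceil h_D(\cX)\rceil$ satisfies $|\cY|\le\vis_K(\cY)$ for all $\cY\subset\cX$. By \eqref{eq:hyper}, there are $m=\OO(\Lambda R/\delta)$ first-layer channels whose values distinguish all points of $\cG\cX$. Lemma~\ref{lem:faithful} now gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:images}]
The upper bound follows from Theorem~\ref{thm:main}(b), because $h_D(\cX)\le\sqrt{\Delta(\cX)/D}$. The Fourier transform of each color channel of an image is supported on the frequencies available to that image. Hence $a(\cY)\le L\,b(\cY)$. By \eqref{eq:necessary}, a sufficient width $K$ satisfies $|\cY|\le6\Lambda LDK^2b(\cY)$ for all $\cY\subset\cX$, which is the lower bound.
\end{proof}

\section{Proof of the covering bound}\label{app:cover}

We prove Theorem~\ref{thm:cover}. The idea is to compute a random invariant key that a positive sample often shares with its center, and to store only the keys of the centers.

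Let $\cZ=\cG\cX$. Group the centers by the scale $s=2^i\delta$ for which $s\le\dist(c_k,\cX^-)<2s$. There are at most $\log_2(4R/\delta)$ scales, and each satisfies $s\le2R$. For each scale we construct a channel that equals $1$ on the orbits of the positive samples covered at that scale and vanishes on $\cG\cX^-$. The output neuron then takes the disjunction. Fix $s$, and consider only centers of this scale.

\paragraph{A random invariant key.}
Put $\beta=6\ln(5MG)$ and $m=\lceil9\beta R/s\rceil$. Draw $m$ independent first-layer channels as in \eqref{eq:hyper}, and compress them to a tuple $\psi$. Draw $\ell$ uniformly from $\{0,\dots,\lfloor\log_2G\rfloor\}$. Let $\pi$ be the power of two in the interval $(2^\ell/(16G),2^\ell/(8G)]$. Using the zero set of a hash, \emph{mark} the values of $\psi$ pairwise independently, each with probability $\pi$.

The \emph{key} $\chi(z)$ is the bitwise strict majority of the strings $\psi(Qz)$, taken over those $Q$ for which $\psi(Qz)$ is marked. Call the key \emph{valid} if it equals $\psi(Qz)$ for some $Q$. The key and its validity are invariant. By \eqref{eq:layer}, they can be computed with $\OO(1)$ layers of width $\OO(\Lambda m+\Lambda^2)$. Call a sample a \emph{hit} if its key is valid and equals the valid key of some center. We claim that covered positive samples are hits with probability at least
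\[
p=\frac{e^{-8\theta\beta}}{43\log_2(2G)},
\]
and that negative samples are hits with probability at most $p/2$.

\paragraph{Positive samples.}
Let $x$ be covered by the center $c$. By invariance we may assume $\|x-c\|_2\le2\theta s$. Condition on $\psi$. For a string $y$, let
\[
w(y)=\min\big\{|\{Q:\psi(Qx)=y\}|,\ |\{Q:\psi(Qc)=y\}|\big\}.
\]
Suppose that $w(y)\ge1$. With probability at least $1/\log_2(2G)$ we have $\ell=\lfloor\log_2w(y)\rfloor$, and then $w(y)/(32G)<\pi\le w(y)/(8G)$. Given this and given that $y$ is marked, the expected number of $Q$ for which $\psi(Qx)$ is marked and differs from $y$ is at most $w(y)/8$. The same holds for $c$. By Markov's inequality, both numbers are less than $w(y)$ with probability at least $3/4$. In that case $\chi(x)=\chi(c)=y$, and both keys are valid.

These events are disjoint for different $y$. So the conditional probability of a hit is at least
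\[
\frac{3}{128\log_2(2G)}\sum_y\frac{w(y)}G\ \ge\ \frac{|\{Q:\psi(Qx)=\psi(Qc)\}|}{43\,G\log_2(2G)} .
\]
By \eqref{eq:hyper}, each $Q$ belongs to the last set with probability at least $(1-\theta s/(3R))^m\ge e^{-8\theta\beta}$. This proves the first claim.

\paragraph{Negative samples.}
If $x\in\cX^-$ is a hit, then $\psi(Qx)=\psi(Uc)$ for some $Q,U\in\cG$ and some center $c$. By \eqref{eq:hyper}, this has probability at most $MG^2e^{-\beta}$. We have $8\theta\le1/2$ and $e^{\beta/2}=125M^3G^3\ge86MG^2\log_2(2G)$, so this probability is at most $p/2$.

\paragraph{Storing the keys.}
Suppose first that no point within distance $\delta$ of $\cX^+$ has a nontrivial stabilizer. Take a first layer $\Phi$ with $\OO(\Lambda R/\delta)$ filters that distinguishes all pairs in $\cZ$ at Euclidean distance at least $\delta$. For $x\in\cX^+$, every element of $\cS_\Phi(x)$ moves $x$ by less than $\delta$. So $x^\Phi$ lies within distance $\delta$ of $x$. As $\cS_\Phi(x)$ fixes $x^\Phi$, this group is trivial. Hence the channel $\mu$ obtained by applying Lemma~\ref{lem:naming} to the channels of $\Phi$ satisfies $\mu(Qx)=1$ for exactly one $Q$.

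Apply Lemma~\ref{lem:naming} once more, now to the tuple formed by the key, its validity and $\mu$. Let $\cP$ be the set of orbits of the names of the hits in $\cX^+$. Take two such hits with the same key, and move them within their orbits so that $\mu$ equals $1$ at both. Then they have the same name. Thus $|\cP|\le M$. Because of $\mu$, these names have trivial stabilizers, so $b(\cI)=G$ for every nonempty $\cI\subset\cP$.

In the other case we omit $\mu$. The names are then invariant, so $|\cP|\le M$ and $b(\cI)=1$ for nonempty $\cI$.

In both cases, Lemma~\ref{lem:storage}(i) applies with $\Delta=M/\gamma$ and $D'=\lceil D/2\rceil$. It gives a channel that is constant on the orbits in $\cZ$ and equals $1$ on all hits in $\cX^+$. This channel vanishes on every sample that is not a hit, because a name determines the key and its validity.

\paragraph{Amplification and size.}
Repeat the construction independently $n=\OO(\Lambda/p)$ times. By the Chernoff bound and a union bound over the samples, there is an outcome in which every covered positive sample is a hit more than $3pn/4$ times, while every negative sample is a hit fewer than $3pn/4$ times. One filter that thresholds the sum of the $n$ channels gives the required channel for the scale $s$.

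The depth is $\lceil D/2\rceil+\OO(\log2G)\le D$. One repetition has width $\widetilde\OO(R/\delta+\sqrt{M/(D\gamma)})$, and $n=\widetilde\OO((MG)^{48\theta})$. Summing over the scales completes the proof. \qed

\end{document}
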